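# Local Label Embeddings without Spurious Minima above the Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse local embeddings for extreme classification (SLEEC) begin by fitting the inner products of neighbouring label vectors in dimension $\varpi$. This fit is nonconvex. We ask how large $\varpi$ must be, for a given neighbour graph, before local search is sure to find an exact fit. We prove that, after an arbitrarily small random perturbation of the fitted entries, every second-order critical point is an exact fit once $\varpi$ exceeds the treewidth of the graph. This is sharp for every chordal graph. The threshold dimension is monotone under graph minors, and it is below $\sqrt{2nk}$ for $n$ points with $k$ neighbours each. The perturbation is necessary: binary labels with a neighbour graph of treewidth two can have spurious local minima in dimension above $n/4$. The same argument shows that the Burer–Monteiro factorization of a sparse semidefinite program has no spurious second-order critical points above the treewidth, for every cost and almost every right-hand side.

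## 1. Introduction

Extreme multi-label learning assigns to a data point a few labels out of a very large set. Embedding methods make this tractable by replacing each label vector with a short real vector. SLEEC (Bhatia et al., 2015) does so without assuming that the label matrix has low rank. It preserves only the inner products between neighbouring label vectors, and then regresses the embedding on the features. Liu & Shen (2019) study the regression stage under nonconvex penalties and take the embedding as given. The embedding, however, also comes from a nonconvex problem. Which property of the neighbour graph decides whether local search solves it?

The *existence* of exact embeddings is well studied. If $m$ entries are prescribed, an exact embedding exists in dimension below $\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998). One also exists in dimension equal to the treewidth plus one (Laurent & Varvitsiotis, 2014; see also Belk & Connelly, 2007; Madani et al., 2017).

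Less is known about the *landscape*. Ge et al. (2016) treat random patterns and low-rank targets, and Criscitiello et al. (2025) treat distances on the complete graph. Sparse patterns can have exponentially many spurious minima (Yalçın et al., 2021). The closest results concern semidefinite programs with $m$ constraints. For almost every cost matrix, second-order critical points are optimal when $\varpi(\varpi+1)/2>m$ (Boumal et al., 2020). Waldspurger & Waters (2020) improve this to $\varpi(\varpi+3)/2>m$ and show that it is essentially tight. Related guarantees add a dense random cost to a least-squares objective (Bhojanapalli et al., 2018) or take the constraint map generic (Cifuentes, 2021). Some exceptional instances must be excluded (O'Carroll et al., 2022). But these perturbations destroy the sparsity pattern, and the resulting bounds do not depend on its structure.

We perturb only the $m$ numbers being fitted, so the graph is preserved. This gives three results.

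- The dimension from which the embedding problem is benign is a minor-monotone graph parameter. It obeys both existence bounds above, with no loss.
- For semidefinite programs, the threshold of Waldspurger & Waters holds for *every* cost and *every* constraint map, provided the right-hand side is generic.
- For sparse semidefinite programs, rank equal to the treewidth plus one also suffices, however many constraints there are. At bounded treewidth this replaces a rank of order $\sqrt m$ by a constant.

§2 fixes notation and §3 defines the perturbed embedding. §4 contains the main theorems and §5 applies them to gradient descent. §6 gives two examples showing that the hypotheses are needed, and §7 concludes.

## 2. Preliminaries

Let $Y=[y_1,\dots,y_n]\in\{0,1\}^{L\times n}$ be the label matrix. Let $\mathcal N_i$ be the set of neighbours of $i$, and let $\Omega=\{(i,j):j\in\mathcal N_i\}$. SLEEC seeks $Z=[z_1,\dots,z_n]$ solving

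$$\min_{Z\in\mathbb R^{\varpi\times n}}\|P_\Omega(Y^TY)-P_\Omega(Z^TZ)\|_F^2, \tag{1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. We assume $i\in\mathcal N_i$. This is natural when neighbours are ranked by inner product, since $y_i^Ty_i\ge y_i^Ty_j$.

The *neighbour graph* $H$ joins $i\ne j$ if $(i,j)$ or $(j,i)$ lies in $\Omega$. Let $w_{ij}\in\{1,2\}$ count how many of these two pairs lie in $\Omega$, and put $m=n+|E(H)|$. If every $|\mathcal N_i|\le k$, then $m\le nk$. For a symmetric matrix $M$, let $\mathcal A_H(M)\in\mathbb R^m$ list the numbers $M_{ii}$ and the numbers $\sqrt{w_{ij}}M_{ij}$ for $ij\in E(H)$. Define

$$\phi_H(Z)=\mathcal A_H(Z^TZ),\qquad \mathcal C_H=\{\mathcal A_H(M):M\succeq0\}.$$

The objective in Eq.(1) is $\|\phi_H(Z)-g\|^2$ with $g=\mathcal A_H(Y^TY)$. Its sublevel sets are compact, because $\phi_H$ records every $\|z_i\|^2$. The cone $\mathcal C_H$ is convex and has nonempty interior.

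The *Gram dimension* $\mathrm{gd}(H)$ is the least $\varpi$ for which $\phi_H$ maps onto $\mathcal C_H$ (Laurent & Varvitsiotis, 2014). The *treewidth* $\mathrm{tw}(H)$ is the least $t$ such that $H$ is a subgraph of a chordal graph whose cliques have at most $t+1$ vertices. A *clique sum* of $H_1$ and $H_2$ is a union $H_1\cup H_2$ in which the common vertices form a clique of both graphs.

We use the following facts about semialgebraic sets (Bochnak et al., 1998).

- They are closed under first-order definitions, have finitely many connected components, and split into finitely many smooth semialgebraic manifolds.
- Semialgebraic maps do not increase dimension. If such a map has image of dimension at most $a$ and fibres of dimension at most $b$, its domain has dimension at most $a+b$.
- The critical values of a smooth semialgebraic map form a set of smaller dimension than its target (Sard's theorem).

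A property holds for *generic* $g\in\mathbb R^m$ if it holds outside a semialgebraic set of dimension less than $m$. It then holds for almost every $g$.

## 3. The Proposed Embedding

Let $\Xi$ be a random symmetric matrix with independent entries on and above the diagonal. Its diagonal entries are uniform on $[1/2,1]$, its entries on edges of $H$ are uniform on $[0,1/(2n)]$, and the rest are zero. For any $\epsilon>0$, we replace Eq.(1) by

$$\min_{Z\in\mathbb R^{\varpi\times n}}\|P_\Omega(Y^TY+\epsilon\Xi)-P_\Omega(Z^TZ)\|_F^2. \tag{2}$$

Since $\Xi$ is diagonally dominant, the new target lies in $\mathcal C_H$, and it has a density. A zero of Eq.(2) satisfies $|z_i^Tz_j-y_i^Ty_j|\le\epsilon$ on all of $\Omega$.

It is convenient to analyze a wider class of problems. Let $\mathcal A$ be any linear map from symmetric $n\times n$ matrices to $\mathbb R^m$, let $C$ be symmetric, and write $\phi(Z)=\mathcal A(Z^TZ)$. Consider

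$$\min_Z\ f_g(Z):=\|\phi(Z)-g\|^2, \tag{3}$$

$$\min_Z\ \langle C,Z^TZ\rangle\quad\text{subject to}\quad\phi(Z)=g. \tag{4}$$

We call $Z$ *optimal* if $Z^TZ$ solves the corresponding convex problem over all $M\succeq0$, with no bound on the rank.

To treat both problems together, set $\theta=1$ and $C=0$ for Eq.(3), and $\theta=0$ for Eq.(4). Write $S_r=C+\mathcal A^*r$ for $r\in\mathbb R^m$. The derivative of $\phi$ at $Z$ is $D_ZU=\mathcal A(Z^TU+U^TZ)$, and

$$\langle u,D_ZU\rangle=2\langle Z\mathcal A^*u,U\rangle\qquad(u\in\mathbb R^m). \tag{5}$$

A point $Z$ is *critical*, with multiplier $r$, if

$$ZS_r=0,\qquad \phi(Z)-g=\theta r. \tag{6}$$

It is *second-order critical* if, in addition, the form

$$q_Z(U)=2\langle US_r,U\rangle+\|D_ZU\|^2$$

is nonnegative on its domain. The domain is $\mathbb R^{\varpi\times n}$ for Eq.(3) and $\ker D_Z$ for Eq.(4). For Eq.(3), and for Eq.(4) when $D_Z$ is onto, $q_Z$ is a positive multiple of the Hessian of the objective on the feasible set. Every local minimizer is then second-order critical.

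We need two standard facts (Burer & Monteiro, 2005; Boumal et al., 2020).

**(F1)** A critical point with $S_r\succeq0$ is optimal. Indeed, $\langle S_r,M-Z^TZ\rangle\ge0$ for all $M\succeq0$, which is the first-order condition for the convex problem.

**(F2)** A second-order critical point of rank less than $\varpi$ has $S_r\succeq0$. Indeed, choose $v\ne0$ with $Z^Tv=0$. For any $x\in\mathbb R^n$, the matrix $U=vx^T$ satisfies $D_ZU=0$ and $q_Z(U)=2\|v\|^2x^TS_rx$.

**Definition.** The dimension $\varpi$ is *benign* for $H$ if, for almost every $g\in\mathcal C_H$, every second-order critical point of $\|\phi_H(Z)-g\|^2$ is a zero. The threshold $\varpi^*(H)$ is the least $p\ge1$ such that every $\varpi\ge p$ is benign.

Theorem 3 below shows that this definition does not depend on the weights $w_{ij}$.

## 4. Main Theory

Our first theorem answers the question of the introduction.

**Theorem 1.** *For every graph $H$,*

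$$\mathrm{gd}(H)\ \le\ \varpi^*(H)\ \le\ \min\left\{\mathrm{tw}(H)+1,\ \left\lfloor\frac{\sqrt{8m+1}-1}{2}\right\rfloor\right\}. \tag{7}$$

*Moreover:*

*(i) If $H'$ is a minor of $H$, then $\varpi^*(H')\le\varpi^*(H)$.*

*(ii) If $H$ is a clique sum of $H_1$ and $H_2$, then $\varpi^*(H)=\max\{\varpi^*(H_1),\varpi^*(H_2)\}$.*

**Remark.** Suppose $\varpi>\mathrm{tw}(H)$ or $\varpi\ge\sqrt{2nk}$. Then, for every label matrix, almost surely every second-order critical point of Eq.(2) preserves all neighbouring inner products to within $\epsilon$. Nothing is assumed about the rank or coherence of $Y$, and no tree decomposition has to be computed. The upper bounds and properties (i) and (ii) are known for $\mathrm{gd}$. Theorem 1 carries them over from the existence of an exact embedding to the whole landscape.

The proof rests on the following general result.

**Theorem 2.** *Fix any $\mathcal A$, $C$ and $\varpi$. For generic $g$, every second-order critical point $Z$ of Eq.(3) or Eq.(4) has the following properties.*

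*(i) Let $\Gamma\ni Z$ be a connected set of feasible points on which the objective is at most its value at $Z$. Then every point of $\Gamma$ is a local minimizer, and is second-order critical with the same value and multiplier as $Z$.*

*(ii) If $m<\varpi(\varpi+3)/2+\theta$, then $Z$ is optimal.*

**Remark.** Burer & Monteiro (2005) observed that a non-optimal local minimizer of large rank must lie on a face where the objective is constant. One can move along that face to a point of lower rank, but local minimality may be lost on the way. Part (i) says that for generic $g$ it is never lost.

We need two lemmas. Their use of semialgebraic dimension counts is in the spirit of Drusvyatskiy et al. (2016), who also add a generic linear term to the objective. No such term is added here. For $r\in\mathbb R^m$, define the linear spaces

$$N_r=\{U\in\mathbb R^{\varpi\times n}:US_r=0\},\qquad L_r=\mathrm{span}\{\mathcal A(xx^T):S_rx=0\}.$$

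The rows of any $U\in N_r$ lie in $\ker S_r$, so $\phi$ maps $N_r$ into $L_r$.

**Lemma 1.** *For generic $g$, every critical point $Z$ with multiplier $r$ satisfies $D_Z(N_r)=L_r$.*

*Proof.* Consider the semialgebraic set

$$\mathcal B=\{(r,\phi(Z)):\ r\in\mathbb R^m,\ Z\in N_r,\ D_Z(N_r)\ne L_r\}.$$

Split $\mathbb R^m$ into finitely many smooth semialgebraic manifolds on each of which $S_r$ has constant rank. Let $R$ be one of them, and let $r(t)$ be a smooth curve in $R$. Since the rank is constant, any $x\in\ker S_{r(0)}$ extends to a smooth curve $x(t)$ with $S_{r(t)}x(t)=0$. Differentiating at $t=0$ and multiplying by $x^T$ gives

$$\langle\dot r,\mathcal A(xx^T)\rangle=x^T(\mathcal A^*\dot r)x=0.$$

Thus $L_r$ is orthogonal to the tangent space of $R$ at $r$, and $\dim L_r\le m-\dim R$.

The fibre of $\mathcal B$ over $r$ is the set of critical values of $\phi:N_r\to L_r$. By Sard's theorem, for $r\in R$ it is empty or has dimension at most $m-\dim R-1$. Hence $\dim\mathcal B<m$.

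If the conclusion fails for $g$, then by Eq.(6) the vector $g$ lies in the image of $\mathcal B$ under $(r,F)\mapsto F-\theta r$. This image has dimension less than $m$. □

**Lemma 2.** *For generic $g$, the map $D_Z$ is onto at every feasible point of Eq.(4). Moreover, in either problem, the kernel of $q_Z$ at every critical point is $N_r\cap\ker D_Z$.*

*Proof.* The first claim is Sard's theorem for $\phi$.

For the second, split the set of triples $(Z,r,g)$ satisfying Eq.(6) into finitely many smooth semialgebraic manifolds. A generic $g$ is a regular value of $(Z,r,g)\mapsto g$ on each of them. So, at any critical point and for any $\dot g\in\mathbb R^m$, there are $\dot Z$ and $\dot r$ with

$$\dot ZS_r+Z\mathcal A^*\dot r=0,\qquad D_Z\dot Z-\theta\dot r=\dot g. \tag{8}$$

By Eq.(5), a matrix $U$ lies in the kernel of the bilinear form associated with $q_Z$ if and only if some $u\in\mathbb R^m$ satisfies

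$$US_r+Z\mathcal A^*u=0,\qquad D_ZU=\theta u. \tag{9}$$

For such a pair, Eqs.(5), (8) and (9) give

$$\langle u,\dot g\rangle=\langle u,D_Z\dot Z\rangle-\langle\dot r,D_ZU\rangle=-2\langle US_r,\dot Z\rangle+2\langle\dot ZS_r,U\rangle=0.$$

Since $\dot g$ is arbitrary, $u=0$. Eq.(9) now says exactly that $U\in N_r\cap\ker D_Z$. □

*Proof.* (of Theorem 2). Take $g$ satisfying both lemmas. The feasible set is then a smooth manifold. Denote the objective by $h$, let $r$ be the multiplier of $Z$, and put

$$\mathcal M=\{Z'\in N_r:\phi(Z')=\phi(Z)\}.$$

Every point of $\mathcal M$ is critical with multiplier $r$. The objective is constant on $\mathcal M$: it equals $\|r\|^2$ in Eq.(3) and $-\langle r,g\rangle$ in Eq.(4). By Lemma 1, $\mathcal M$ is a smooth manifold whose tangent space at $Z'$ is $N_r\cap\ker D_{Z'}$. By Lemma 2, this tangent space is exactly the kernel of the Hessian.

(i) Let $\mathcal M_+$ be the set of points of $\mathcal M$ where the Hessian is positive semidefinite. It is closed and contains $Z$. At $Z'\in\mathcal M_+$, the Hessian is positive definite in the feasible directions normal to $\mathcal M$. By continuity the same holds at nearby points of $\mathcal M$, so they also lie in $\mathcal M_+$. Taylor expansion in a tubular neighbourhood of $\mathcal M$ gives $c>0$ such that

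$$h(W)\ge h(Z)+c\,\mathrm{dist}(W,\mathcal M)^2$$

for all feasible $W$ near $Z'$. So $Z'$ is a local minimizer, and near $Z'$ the feasible sublevel set $\{h\le h(Z)\}$ is contained in $\mathcal M_+$. Thus $\mathcal M_+$ is both open and closed in this sublevel set, and it contains $\Gamma$.

(ii) Suppose $Z$ is not optimal. By (F1), some $x$ has $x^TS_rx<0$.

We claim that $\mathcal A(Z^TBZ)\ne0$ for every nonzero symmetric $\varpi\times\varpi$ matrix $B$. If not, multiply $B$ by a nonzero scalar so that its least eigenvalue is $-1$. The classical rank-reduction path $(I+sB)^{1/2}Z$, $0\le s\le1$, then lies in $\mathcal M$. By (i), its endpoint is second-order critical with multiplier $r$. The endpoint has rank less than $\varpi$, which contradicts (F2).

We finish with a dimension count of the kind used by Boumal et al. (2020). Suppose $U=BZ+vx^T$ satisfies $D_ZU=0$, with $B$ symmetric and $v\in\mathbb R^\varpi$. Then $0\le q_Z(U)=2\|v\|^2x^TS_rx$, so $v=0$. The claim then gives $B=0$. Hence

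$$\mathrm{rank}\,D_Z\ge\varpi(\varpi+1)/2+\varpi=\varpi(\varpi+3)/2.$$

In Eq.(3), the vector $r$ is nonzero and, by Eqs.(5) and (6), orthogonal to the range of $D_Z$. In both problems, therefore, $m\ge\varpi(\varpi+3)/2+\theta$. □

We next turn Theorem 2 into an exact geometric description of benign dimensions. Let $\mathcal K(Z)$ be the connected component of $Z$ in the compact set $\{Z':\phi_H(Z')=\phi_H(Z)\}$. Call $(\mathcal A,C)$ *supported on $H$* if $\mathcal A(M)$ and $\langle C,M\rangle$ depend only on $\mathcal A_H(M)$.

**Theorem 3.** *For a graph $H$ and a dimension $\varpi$, the following are equivalent.*

*(a) The dimension $\varpi$ is benign for $H$.*

*(b) Take $\mathcal A=\mathcal A_H$. For every $g\in\mathcal C_H$ and every $Z$, the connected component of $Z$ in $\{f_g\le f_g(Z)\}$ contains a zero of $f_g$.*

*(c) For every $Z$ and every $M\succeq0$, there are $Z_s\in\mathbb R^{\varpi\times n}$, $0<s\le1$, with*
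$$\phi_H(Z_s)=\mathcal A_H\big((1-s)Z^TZ+sM\big),$$
*all of whose limit points as $s\to0$ lie in $\mathcal K(Z)$.*

*(d) For every $(\mathcal A,C)$ supported on $H$ and generic $g$, every second-order critical point of Eq.(3) or Eq.(4) is optimal.*

**Remark.** Condition (b) is the absence of spurious valleys, in the terminology of Venturi et al. (2019). It also covers the unperturbed Eq.(1). Condition (d), together with Theorem 1, gives the guarantee for sparse semidefinite programs at every rank $\varpi\ge\mathrm{tw}(H)+1$.

*Proof.* Recall that a uniformly bounded sequence of nonempty compact connected sets has a subsequence converging, in Hausdorff distance, to a compact connected set.

(a)⇒(b). Choose $g_l\to g$ in $\mathcal C_H$ outside the exceptional null set. Let $\Gamma_l$ be the component of $Z$ in $\{f_{g_l}\le f_{g_l}(Z)\}$. It is compact, and it is open in that sublevel set because there are finitely many components. A minimizer of $f_{g_l}$ on $\Gamma_l$ is therefore a local minimizer of $f_{g_l}$, and by (a) it is a zero. A Hausdorff limit of a subsequence of the $\Gamma_l$ is connected, lies in $\{f_g\le f_g(Z)\}$, and contains both $Z$ and a zero of $f_g$.

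(b)⇒(c). Let $g_s=\mathcal A_H((1-s)Z^TZ+sM)$. Let $\Gamma_s$ be the component of $Z$ in $\{f_{g_s}\le f_{g_s}(Z)\}$, and choose a zero $Z_s\in\Gamma_s$. For $W\in\Gamma_s$,

$$\|\phi_H(W)-\phi_H(Z)\|\le2\|g_s-\phi_H(Z)\|,$$

and the right side tends to zero with $s$. So every Hausdorff limit of the $\Gamma_s$ as $s\to0$ lies in $\mathcal K(Z)$. Every limit point of $Z_s$ belongs to such a limit.

(c)⇒(d). Take $g$ as in Theorem 2, and let $Z$ be second-order critical. The objective and the constraints depend only on $\phi_H$, so Theorem 2(i) makes every point of $\mathcal K(Z)$ a local minimizer. Suppose some feasible $M\succeq0$ has a smaller objective value than $Z^TZ$. By convexity, each $Z_s$ from (c) is feasible and has a smaller value than $Z$. The $Z_s$ are bounded, so they have a limit point in $\mathcal K(Z)$. That point is not a local minimizer, a contradiction.

(d)⇒(a). Take $\mathcal A=\mathcal A_H$ in Eq.(3). □

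*Proof.* (of Theorem 1). Condition (c) at $s=1$ shows that every benign dimension is at least $\mathrm{gd}(H)$. In particular, $\varpi$ is not benign for $K_{\varpi+1}$. By Theorem 2(ii), $\varpi$ is benign whenever $m<(\varpi+1)(\varpi+2)/2$. These facts give the lower bound and the second upper bound in Eq.(7). For (i) and (ii), we fix $\varpi$ and check condition (c).

*Minors.* Suppose (c) holds for $H$. Represent the vertices of $H'$ by disjoint connected branch sets in $H$. Let $J$ be the $0/1$ matrix with $J_{vi}=1$ exactly when $i$ lies in the branch set of $v$. Given $Z'$ and $M'$ for $H'$, apply (c) to $Z=Z'J$ and $M=J^TM'J$.

Suppose $\phi_H(U)=\mathcal A_H(J^TM''J)$ for some $M''$. Then $u_i=0$ outside the branch sets, and $\|u_i-u_j\|^2=0$ on every edge inside a branch set. Hence $U=U'J$ for a unique $U'$, which depends continuously on $U$. Every edge of $H'$ is represented by an edge of $H$, so $\phi_{H'}(U')=\mathcal A_{H'}(M'')$.

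This applies to every $Z_s$ and to every point of $\mathcal K(Z)$. The image of $\mathcal K(Z)$ under $U\mapsto U'$ is connected and contains $Z'$, so it lies in $\mathcal K(Z')$. The images of the $Z_s$ therefore verify (c) for $H'$. This proves (i).

*Sums over small cliques.* Suppose (c) holds for $H_1$ and $H_2$, and their common clique $T$ has $|T|<\varpi$. Consider two families of vectors indexed by $T$ with the same Gram matrix, of rank $\rho$. Since $\rho<\varpi$, some rotation carries one family to the other. The set of such rotations is a coset of $SO(\varpi-\rho)$, so it is connected.

Let $Z^1$ and $Z^2$ be the restrictions of $Z$ to the two graphs, and define

$$\mathcal E=\{(U^1,U^2,Q)\in\mathcal K(Z^1)\times\mathcal K(Z^2)\times SO(\varpi):\ QU^2_T=U^1_T\}.$$

This compact set maps onto the connected set $\mathcal K(Z^1)\times\mathcal K(Z^2)$ with connected fibres, so it is connected. Gluing $U^1$ to $QU^2$ along $T$ maps $\mathcal E$ continuously into $\{\phi_H=\phi_H(Z)\}$ and sends $(Z^1,Z^2,I)$ to $Z$. Its image therefore lies in $\mathcal K(Z)$.

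Now apply (c) to the restrictions of $Z$ and $M$, obtaining $Z^1_s$ and $Z^2_s$. They have the same Gram matrix on $T$, so some $Q_s\in SO(\varpi)$ aligns them there. Let $Z_s$ be the gluing of $Z_s^1$ and $Q_sZ_s^2$. It has the required value of $\phi_H$. By compactness, every limit point of $Z_s$ is the gluing of a triple in $\mathcal E$. Thus (c) holds for $H$.

*General clique sums.* Let $A$ be a component of $H_2-T$, and let $T_A\subseteq T$ be its set of neighbours. Contracting $A$ exhibits $K_{|T_A|+1}$ as a minor of $H_2$. Since (c) passes to minors and fails for $K_{\varpi+1}$, we have $|T_A|<\varpi$. We obtain $H$ from $H_1$ by attaching the induced subgraphs $H_2[A\cup T_A]$ one at a time along the cliques $T_A$. Hence (c) holds for $H$. The reverse inequality in (ii) follows from (i).

*Treewidth.* The bounds already proved give $\varpi^*(K_j)=j$. A chordal graph is an iterated clique sum of its maximal cliques. So (ii) and (i) give $\varpi^*(H)\le\mathrm{tw}(H)+1$. □

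Both upper bounds in Eq.(7) are tight on large classes of graphs.

**Corollary 1.** *(i) For chordal graphs, $\varpi^*(H)=\mathrm{tw}(H)+1$.*

*(ii) For planar graphs, $\varpi^*(H)=\Theta(\mathrm{tw}(H)+1)$. An arbitrary family of graphs has bounded $\varpi^*$ if and only if it has bounded treewidth.*

*(iii) For a random cubic graph, $\varpi^*(H)=\Theta(\sqrt n)$ with probability tending to one.*

*Proof.* Only the lower bounds remain. A chordal graph contains $K_{\mathrm{tw}(H)+1}$. With probability tending to one, a random cubic graph has a complete minor on $c\sqrt n$ vertices, for an absolute $c>0$ (Fountoulakis et al., 2009). This gives (i) and (iii).

For (ii) we use the triangular grid, as in Colin de Verdière (1998). Its vertices are the pairs $1\le i\le j\le p$, and it has a triangle on $(i,j),(i,j-1),(i+1,j)$ whenever $i<j$. Take the target generated by $z_{ii}=e_i$ and $z_{ij}=z_{i,j-1}+z_{i+1,j}$. The Gram matrix of each triangle forces the same linear relation in any exact embedding. By induction on $j-i$, the norms $\|z_{ij}\|$ then determine every $z_{ii}^Tz_{jj}$. So the $z_{ii}$ are orthonormal, and the Gram dimension is at least $p$.

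This graph is a minor of the $3p\times3p$ square grid, as one sees by contracting horizontal dominoes laid like bricks. The side of the largest grid minor of a graph tends to infinity with its treewidth, and does so linearly for planar graphs (Robertson et al., 1994). Theorem 1(i) finishes the proof. □

For the Max-Cut relaxation, the genericity can be moved to the edge weights.

**Corollary 2.** *Let $\varpi\ge\varpi^*(H)$. For almost every choice of weights $(c_{ij})_{ij\in E(H)}$, every second-order critical point of $\sum_{ij\in E(H)}c_{ij}z_i^Tz_j$ over unit vectors in $\mathbb R^\varpi$ is optimal.*

*Proof.* Impose $\|z_i\|^2=g_i>0$ instead. By Theorem 3(d), for each $c$ the conclusion holds for almost every $g$. The exceptional pairs $(c,g)$ form a semialgebraic set. By Fubini's theorem, there is a $g$ for which the conclusion holds for almost every $c$. Rescaling the vectors to unit length replaces $c_{ij}$ by $\sqrt{g_ig_j}\,c_{ij}$, and this map preserves null sets. □

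## 5. Optimization Algorithm

Since the perturbation preserves $\Omega$, gradient descent on Eq.(2) costs $O(m\varpi)$ operations per step. With $\mathcal A=\mathcal A_H$, the iteration is

$$Z_{t+1}=Z_t-4\eta\,Z_t\,\mathcal A_H^*\big(\phi_H(Z_t)-g\big).$$

**Corollary 3.** *Let $\varpi\ge\varpi^*(H)$. For almost every $g\in\mathcal C_H$ and every bounded set $\mathcal U$, there is $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$ and almost every $Z_0\in\mathcal U$, the iterates converge to a zero of $f_g$, and $f_g(Z_t)$ eventually decays geometrically.*

*Proof.* For small $\eta$, the iterates stay in a fixed compact sublevel set and satisfy

$$f_g(Z_{t+1})\le f_g(Z_t)-\tfrac\eta2\|\nabla f_g(Z_t)\|_F^2.$$

For an analytic function, bounded gradient iterates with this decrease converge to a critical point (Absil et al., 2005).

For a $C^2$ function whose Hessian norm is bounded by a constant below $1/\eta$, only a null set of starting points leads to a critical point with a negative Hessian eigenvalue (Lee et al., 2019). This applies after we modify $f_g$ outside a neighbourhood of the sublevel set and decrease $\eta_0$. So for almost every start the limit is second-order critical, and hence a zero.

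By the proof of Theorem 2, the zeros near the limit form a manifold $\mathcal M$ with positive definite normal Hessian. Near the limit, therefore, $\|\nabla f_g\|_F\ge c_1\,\mathrm{dist}(\cdot,\mathcal M)$ and $f_g\le c_2\,\mathrm{dist}(\cdot,\mathcal M)^2$. Together with the decrease inequality, these give geometric decay. □

## 6. Examples

We report no numerical experiments. Instead, two explicit examples test the hypotheses of Theorem 1.

### 6.1. The Perturbation Is Necessary

O'Carroll et al. (2022) found spurious minima at rank linear in $n$ for special Max-Cut costs. The same happens in Eq.(1) with binary labels and treewidth two.

**Proposition 1.** *For every $\varpi\ge3$, there are $n=4\varpi-2$ binary label vectors whose three-nearest-neighbour graph has treewidth two, and for which Eq.(1) has minimum $0$ and a local minimum of value $1$.*

*Proof.* Put $p=4(\varpi-1)$, $a=p+1$ and $b=p+2$. Let

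$$y_i=e_i\ \ (i\le p),\qquad y_a=e_a+\sum_{i\le p}e_i,\qquad y_b=e_b+\sum_{i\le p}e_i.$$

Rank neighbours by inner product, breaking ties by smallest index. Then $\mathcal N_i=\{i,a,b\}$ for $i\le p$, and $\mathcal N_a=\mathcal N_b=\{a,b,1\}$. The graph consists of $p$ triangles sharing the edge $ab$. Its treewidth is two, so the minimum is $0$.

Write $z_a=u+w$ and $z_b=u-w$. The four pairs in $\{a,b\}^2$ contribute

$$(2\|u\|^2-2p-1)^2+(2\|w\|^2-1)^2+8(u^Tw)^2.$$

The pairs $(i,a)$ and $(i,b)$ contribute $2(z_i^Tu-1)^2+2(z_i^Tw)^2$. Dropping nonnegative terms, the objective is at least

$$1+w^T\Big(8uu^T+2\sum_{i\le p}z_iz_i^T-4I\Big)w. \tag{10}$$

Let $\rho=p+1/2$, and let $v_1,\dots,v_p$ list each of $\pm e_1,\dots,\pm e_{\varpi-1}\in\mathbb R^\varpi$ twice. Take

$$w=0,\qquad u=\sqrt\rho\,e_\varpi,\qquad z_i=\rho^{-1/2}e_\varpi+\sqrt{1-1/\rho}\,v_i.$$

The objective equals $1$ at this point. The matrix in Eq.(10) is diagonal there, with positive entries $4-8/\rho$ and $8\rho+2p/\rho-4$. It stays positive definite nearby, so the point is a local minimizer. □

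### 6.2. One Dimension Less Is Not Enough

At $\varpi=\mathrm{tw}(H)$, local search can fail robustly even when an exact embedding exists.

**Proposition 2.** *For every $t\ge3$, there are a graph $H$ of treewidth $t$ and a nonempty open set of targets $g$ such that, in dimension $\varpi=t$, the function $\|\phi_H(Z)-g\|^2$ has both a zero and a local minimum of positive value.*

*Proof.* Obtain $H$ from $K_{t+1}$ by subdividing an edge $ab$ with a new vertex $c$. It has treewidth $t$. Let $T$ consist of the other $t-1$ vertices, and put $\chi(Z)=\det[Z_T,z_a]\det[Z_T,z_b]$. Define $Z^-$ by

$$Z_T=[e_1,\dots,e_{t-1}],\quad z_a=\frac{e_1+e_t}{\sqrt2},\quad z_b=\frac{e_2-e_t}{\sqrt2},\quad z_c=z_a+z_b,$$

and let $g_0=\phi_H(Z^-)$.

For $g$ near $g_0$, the cliques $T\cup\{a\}$ and $T\cup\{b\}$ have positive definite prescribed Gram matrices. Up to an orthogonal map, there are exactly two ways to realize both in $\mathbb R^t$, one for each sign of $\chi$. Let $\gamma_\pm(g)$ be the resulting angles between $z_a$ and $z_b$. Let $\alpha(g)$ and $\beta(g)$ be the angles prescribed on $ac$ and $bc$. These functions are continuous, and at $g_0$ we have $\alpha=\beta=\gamma_+=\pi/3$ and $\gamma_-=2\pi/3$.

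Since $t\ge3$, a realization extends to $c$ exactly when $|\alpha-\beta|\le\gamma_\pm\le\alpha+\beta$. The targets near $g_0$ with $\alpha+\beta<\gamma_-$ form an open set whose closure contains $g_0$. For these targets, $f_g$ has a zero with $\chi>0$ and none with $\chi<0$.

On $\{f_g\le f_g(Z^-)\}$ we have $\|\phi_H(Z)-g_0\|\le2\|g-g_0\|$. So $\chi$ does not vanish on this set when $g$ is close enough to $g_0$. The part where $\chi<0$ is then compact, relatively open, and contains $Z^-$. A minimizer on that part is a local minimizer of positive value. □

## 7. Conclusion

After an arbitrarily small perturbation of its targets, the embedding problem of SLEEC has no spurious second-order critical points above the treewidth of the neighbour graph. The threshold is minor-monotone and is determined exactly for chordal graphs. The same analysis applies to sparse semidefinite programs with arbitrary costs.

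Two questions remain open. We do not know whether $\varpi^*(H)=\mathrm{gd}(H)$ for every graph. Also, unlike the smoothed analysis of Bhojanapalli et al. (2018), our results concern exact critical points, and they do not bound the running time in terms of $\epsilon$.
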